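# Exact finite size corrections for the bayesian perceptron with gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the term of order $1/N$ in the smallest mean generalization error with which a noiseless perceptron with $N$ inputs can be learnt from $P=\alpha N$ gaussian patterns, for every fixed $\alpha>0$. It amounts to replacing $N$ by $N-\nu_B(\alpha)$ in the Opper–Haussler curve, with $\nu_B$ explicit. For large $N$, this fixes to within one example the training set size needed to reach a given mean error. The barycenter of the version space attains the optimum to this order. For the minimum of the optimal cost function we prove an expansion to all orders in $1/N$, whose first correction is another explicit shift $\nu(\alpha)$. We prove that $0<\nu<\nu_B$ for all $\alpha$. Thus the corrections are negative, and the optimal cost function misses the bayesian performance by a finite number of examples. Both shifts, and the leading coefficient of the variance, are analytic in $\alpha$, with no transition at $\alpha=2$.

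## I. Introduction

A perceptron with weights ${\bf w}\in\mathbb R^N$ sorts patterns $\boldsymbol\xi$ by the sign of ${\bf w}\cdot\boldsymbol\xi$. In the simplest model of learning, a student receives $P=\alpha N$ random patterns classified by a teacher perceptron. The weights that reproduce all these classes form the *version space*. The probability of disagreeing with the teacher on a new pattern is the *generalization error*.

The limit $N\to\infty$ at fixed $\alpha$ is well understood. Opper and Haussler [1] calculated the lowest achievable error $\epsilon(\alpha)$. Watkin [2] showed that the barycenter of the version space reaches it, and Kinouchi and Caticha [3] found a cost function whose minimum does too. The curve $\epsilon(\alpha)$ was proved by Barbier *et al.* [4]. Convex costs have been treated rigorously through Gordon's comparison inequality [5,6].

Buhot, Torres Moreno and Gordon [7] asked how well this limit describes a finite perceptron. They minimized the optimal cost numerically for binary patterns, and found a mean error $\epsilon(\alpha)-\phi(\alpha)/P$ with $\phi>0$ and a variance $\psi(\alpha)/P$. Both coefficients change behaviour near the storage capacity $\alpha=2$. They left open the calculation of $\phi$ and $\psi$, and the fate of the crossover for continuous patterns.

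Later results beyond the limit mostly concern fluctuations: of the order parameters of the storage problem [8], of the free energy of symmetric perceptrons [9], and of regularized estimators [10]. Panahi [11] computed corrections to training dynamics, subject to an analytic continuation that is left unproved. We know of no published determination of the $1/N$ term of the bayesian error. This term matters because a single example changes the error by that order, and because it separates algorithms that share the same limit.

In this paper we calculate it for gaussian patterns and a noiseless teacher, both for the best of all algorithms and for the optimal cost function. We prove that the two corrections are negative and different. Their difference gives the deficiency, in the sense of Hodges and Lehmann [12], of the optimal cost function.

## II. Theoretical results

The teacher $\bf v$ is uniform on the unit sphere and the patterns are independent standard gaussian vectors. We multiply each training pattern by its class, so the version space consists of the unit vectors $\bf w$ with ${\bf w}\cdot\boldsymbol\xi^\mu>0$ for all $\mu$. A student at angle $\theta$ from $\bf v$ has error $\theta/\pi$.

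We call $\epsilon_{\rm opt}(N,P)$ the smallest mean error of any learning rule, whether or not its output is a perceptron. It is reached by the majority vote of the version space. That rule commutes with rotations, so $\epsilon_{\rm opt}$ is also the minimax error over teachers.

Let $Z$ be a standard gaussian variable and $\Phi$ its distribution function. Define the functions of $x$

$$m=\Phi'/\Phi,\qquad y=x+m,\qquad A=1-my,\qquad B=1+xy=A+y^2. \tag{1}$$

For $0\le q\le1$, put $S^2=1-q$ and

$$e(q)=\sqrt{2/\pi}\,S\;{\rm E}\,m(\sqrt q Z),\qquad [f]=\frac{{\rm E}\,(mf)(\sqrt qZ)}{{\rm E}\,m(\sqrt qZ)} .\tag{2}$$

Square brackets in formulas always denote this average. The bayesian learning curve is given by

$$q=\alpha\,e(q),\qquad \epsilon(\alpha)=\theta_0/\pi,\qquad \cos^2\theta_0=q. \tag{3}$$

With $T=\tan\theta_0$, the optimal potential [3,7] is infinite for $\gamma\le0$, and is defined for $\gamma>0$ by $V'(Ty(x))=-Tm(x)$. We write ${\bf w}^*$ for the unit vector minimizing $\sum_\mu V({\bf w}\cdot\boldsymbol\xi^\mu)$, where $T$ corresponds to $\alpha=P/N$.

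Our results are expressed through

$$z=[A],\quad b=[B],\quad \beta=1+S^2b,\quad \Gamma=1+(3-2q)z-e,\quad D=\frac bzA-B,$$

and the two shifts

$$\nu=1+\frac{[A^2]}{qz}-\frac{\Gamma\,[D^2]}{q\beta^2}-\frac{\Gamma}{2q\beta}+S^2\frac{d}{dq}\frac\Gamma\beta, \tag{4}$$

$$\nu_B=\nu+\frac{[(y^2-A)^2]}{\beta}+\Big(\Gamma-\frac{2\beta z}{b}\Big)\frac{[D^2]}{q\beta^2}. \tag{5}$$

At the solution $q$ of (3), set

$$\phi=\frac{\alpha\sqrt q\,S}{\pi\beta}\,\nu,\qquad \phi_B=\frac{\alpha\sqrt q\,S}{\pi\beta}\,\nu_B,\qquad \psi=\frac{\alpha S^2\Gamma}{\pi^2\beta^2}. \tag{6}$$

All remainders below are uniform for $\alpha=P/N$ in a compact subset of $(0,\infty)$.

**Theorem 1.** *For gaussian patterns,*

$$\epsilon_{\rm opt}(N,P)=\epsilon(\alpha)-\phi_B(\alpha)/P+O(P^{-6/5}).$$

*The mean error of the barycenter of the version space has the same expansion. The variance of its error is $\psi(\alpha)/P+O(P^{-6/5})$.*

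**Theorem 2.** *For gaussian patterns, the mean and the variance of the error of ${\bf w}^*$ have asymptotic expansions to all orders in $1/P$. They begin with*

$$\epsilon(\alpha)-\phi(\alpha)/P+O(P^{-2})\qquad\text{and}\qquad\psi(\alpha)/P+O(P^{-2}).$$

**Theorem 3.** *The functions $\phi,\phi_B,\psi$ are real analytic on $(0,\infty)$, and $0<\nu(\alpha)<\nu_B(\alpha)$ for every $\alpha>0$.*

To order $1/N$, the two mean errors are $\epsilon(P/(N-\nu_B))$ and $\epsilon(P/(N-\nu))$. Since $\epsilon_{\rm opt}$ does not increase with $P$, the least number of examples that allows a mean error $\epsilon(\alpha)$ is

$$P_{\min}=\big\lceil\,\alpha\,(N-\nu_B(\alpha))+o(1)\,\big\rceil .$$

The optimal cost function wastes $\alpha(\nu_B-\nu)$ examples.

Expanding (4)–(6) at $q=0$, and evaluating them by quadrature at $q=1$, gives the following limits.

| | $\nu$ | $\nu_B$ | $\phi$ | $\psi$ |
|---|---|---|---|---|
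| $\alpha\to0$ | $\frac12+\frac8\pi-\frac{20}{\pi^2}$ | $1+\frac4\pi-\frac{12}{\pi^2}$ | $\propto\alpha^{3/2}$ | $\propto\alpha$ |
| $\alpha\to\infty$ | $0.65$ | $0.83$ | $0.29$ | $0.25/\alpha$ |

Thus $\phi$ rises and then levels off, while $\psi$ rises and then decays. These are the two regimes described in [7].

The proofs use a few identities. Put $p=y^2-A$, so that

$$m'=-my,\qquad y'=A,\qquad A'=mp,\qquad A''=2A(1-A)-(2y-x)A'.$$

Sampford's inequalities [13] state that $0<A<1$ and $p>0$. Write

$$\kappa=1-z,\qquad Y=[y^2]=b-z,\qquad W=1-[x^2y^2],\qquad \chi=[yA']=[(1-A)p].$$

Gaussian integration by parts reads $[f']=[f\,(x/q+y)]$. The choices $f=m,x,y$ give

$$[m^2]=(1+2q)\kappa,\qquad [x^2]=q(2-b),\qquad b-1=q(z-Y), \tag{7}$$

and hence

$$(1+q)Y=1-S^2z,\qquad \beta=2(1-qY)=2(b-qz). \tag{8}$$

The choice $f=yA$, with $xy=A+y^2-1$ and the definition of $\chi$, gives

$$\begin{gathered}[Axy]=q(2\chi+z-Y),\qquad 2[A^2]=3z-1+(1+2q)\chi,\\ [p^2]=2-W-2Y+(2-4q)\chi .\end{gathered}\tag{9}$$

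The choices $f=y^3$ and $f=A'$ give

$$(1+q)[y^4]=Y+(3q-1)[Ay^2],\qquad S^2[xA']=q\kappa-q(4+2q)\chi. \tag{10}$$

Finally, $\frac d{dq}{\rm E}f(\sqrt qZ)=\frac1{2q}{\rm E}(xf')(\sqrt qZ)$ yields

$$S^2\frac{de}{dq}=-(1-Y)\,e,\qquad S^2\frac{dz}{dq}=\kappa Y-3\chi. \tag{11}$$

By (8), $Y<1$. So $e$ decreases and (3) has a unique solution. The function $a(q)=e(q)/q$, which equals $1/\alpha$ at that solution, satisfies $d\ln a/dq=-\beta/(2qS^2)$. Consequently $\epsilon_a:=d\epsilon/da=\alpha\sqrt qS/(\pi\beta)$.

We measure a student's angle by a smooth function $\Xi(\theta)$ that equals $\alpha\,a(\cos^2\theta)-1$ near $\theta_0$ and vanishes at $\theta=0$. For both students we shall find $N\,{\rm E}\,\Xi^2\to\Gamma/q$, with negligible higher moments. Taylor's formula then gives the variance $\psi/P$, and shows that the shift is

$$-N\,{\rm E}\,\Xi-\frac{a\,\epsilon_{aa}\,\Gamma}{2q\,\epsilon_a}. \tag{12}$$

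## III. The barycenter of the version space

In this section we prove Theorem 1. We use the cavity method with concentration from convexity, as developed for the storage problem by Shcherbina and Tirozzi [8] and Talagrand [14].

We write $X\prec X'$ if, for all $\varepsilon,K>0$, $|X|\le N^\varepsilon X'$ outside an event of probability $O(N^{-K})$. The symbol $\simeq$ means equality up to $O(N^{-6/5})$.

Given the examples, the teacher is uniform on the version space. Denote the average over this space by $\langle\cdot\rangle$, its barycenter by $\bar{\bf w}=R\hat{\bf w}$ with $|\hat{\bf w}|=1$, and its covariance by $\bf C$. Put

$$u={\bf w}\cdot\hat{\bf w},\quad \boldsymbol\eta={\bf w}-u\hat{\bf w},\quad s^2=1-R^2,\quad \sigma^2=\langle(u-R)^2\rangle,\quad {\bf C}_\perp=\langle\boldsymbol\eta\boldsymbol\eta^T\rangle .$$

The cosine of the angle between the teacher and the barycenter has the law of $u$.

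### A. Adding one pattern

A standard gaussian vector conditioned on a convex set has gaussian concentration [15]. Apply this to the cone over the version space, where the radius is $\sqrt N+O(1)$ with gaussian tails. For every 1-Lipschitz $F$ and every training set we obtain

$$\big\langle\exp\big(cN(F-\langle F\rangle)^2\big)\big\rangle\le2, \tag{13}$$

with an absolute constant $c>0$. Hence $\|{\bf C}\|=O(1/N)$. Also, $u-R$ and the product $\boldsymbol\eta^1\cdot\boldsymbol\eta^2$ of two independent samples are subgaussian on the scale $N^{-1/2}$.

Let $\Omega$ be the normalized volume of the version space. Since ${\rm E}(1/\Omega)$ counts the realizable classifications, it is at most $2^P$. So $\Omega\ge4^{-P}$ with probability at least $1-2^{-P}$, and we work on that event. It has two consequences.

First, half of the version space lies within $\sqrt2s$ of $\bar{\bf w}$. Thus $\Omega\le2({\rm const}\cdot s)^{N-1}$, and $s$ is bounded below.

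Second, consider $\mathcal D=|\boldsymbol\eta^1|^2|\boldsymbol\eta^2|^2-(\boldsymbol\eta^1\cdot\boldsymbol\eta^2)^2$. On the whole sphere it is a product of independent Beta$(\frac{N-1}2,\frac12)$ and Beta$(\frac{N-2}2,1)$ variables, so $\mathcal D^{-N/4}$ has bounded mean. Therefore

$$\langle\mathcal D^{-1}\rangle\le({\rm const}\cdot\Omega^{-2})^{4/N}=O(1). \tag{14}$$

Now take an independent gaussian pattern $\boldsymbol\xi$, and put

$$h=\boldsymbol\xi\cdot{\bf w},\quad t=\boldsymbol\xi\cdot\hat{\bf w},\quad x=tR/s,\quad X=\boldsymbol\xi\cdot{\bf C}_\perp\boldsymbol\xi-{\rm tr}\,{\bf C}_\perp .$$

Both $X$ and $|{\bf C}_\perp\boldsymbol\xi|$ are $\prec N^{-1/2}$. Let ${\rm E}_\perp$ denote the average over $\boldsymbol\xi$ at fixed $t$.

Let $k(h)$ be $\delta(h)$, $\Theta(h)$ or $h\Theta(h)$, where $\Theta$ is the step function. Define $k_j(u)={\rm E}\,k^{(j)}(tu+\sqrt{1-u^2}Z)$. When no argument is shown, $u=R$.

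**Lemma 1.** *With $\Phi=\Phi(x)$,*

$$\begin{aligned}
&\langle k(h)\rangle-k_0-\tfrac12k_2X\prec\Phi N^{-3/4},&& {\rm E}_\perp\langle k(h)\rangle-k_0-\tfrac12\sigma^2\partial_u^2k_0\prec\Phi N^{-3/2},\\
&\langle(u-R)k(h)\rangle\prec\Phi N^{-1},&& {\rm E}_\perp\langle(u-R)k(h)\rangle-\sigma^2\partial_uk_0\prec\Phi N^{-3/2},\\
&\langle\boldsymbol\eta\,k(h)\rangle-k_1{\bf C}_\perp\boldsymbol\xi\prec\Phi N^{-3/4}.
\end{aligned}$$

*Proof.* We may assume $t^2\le K\ln N$, so that $\Phi$ exceeds a negative power of $N$. For $f=1$, $u-R$ or $\boldsymbol\eta$, expand $\langle f\,k(h)\rangle$ in Hermite polynomials of the transverse part of $\boldsymbol\xi$. The term of degree $j$ is $\langle f\,k_j(u):\!(\boldsymbol\xi\cdot\boldsymbol\eta)^j\!:\rangle/j!$, where the colons denote the Wick power. Its squared $L^2$ norm is

$$\frac1{j!}\big\langle f^1\!\cdot f^2\;k_j(u^1)k_j(u^2)\,(\boldsymbol\eta^1\cdot\boldsymbol\eta^2)^j\big\rangle. \tag{15}$$

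These are the Taylor terms of ${\rm E}_\perp k(h^1)k(h^2)$ in the covariance $\boldsymbol\eta^1\cdot\boldsymbol\eta^2$. That kernel and each Taylor term are $O((1+t^2)\mathcal D^{-1/2})$. With (14), this bound justifies the case $k=\delta$ by mollification.

The same bound, with (13) and the Schwarz inequality, lets us discard the samples for which $|u^i-R|$ or $|\boldsymbol\eta^1\cdot\boldsymbol\eta^2|$ exceeds $N^{-1/4}$. On the others the kernel is smooth. So the remainder after degree $j$ has squared norm $\prec N^{-j/4}$, and is negligible by Markov's inequality when $j$ is large.

For the finitely many remaining terms, hypercontractivity [16] bounds every $L^r$ norm by a constant times the $L^2$ norm. On the retained samples, each $k_j$ and its $u$-derivatives are $\prec\Phi$.

By (15), each degree in $\boldsymbol\xi$, and the factor $f=\boldsymbol\eta$, contributes $N^{-1/4}$ to the norm. A factor $u-R$ contributes $N^{-1/2}$. For the terms with a single factor $\boldsymbol\eta$ we use the better bound $|\langle g\boldsymbol\eta\rangle|^2\le\|{\bf C}\|\,{\rm Var}\,g$, which makes them $\prec\Phi/N$.

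In the two leading terms, of degree 2 for $f=1$ and of degree 1 for $f=\boldsymbol\eta$, replacing $k_j(u)$ by $k_j(R)$ costs $\prec\Phi/N$. The statements about ${\rm E}_\perp$ are Taylor expansions of the term of degree zero. ∎

Write $I_0=\langle\delta(h)\rangle$, $I_1=\langle\Theta(h)\rangle$ and $I_2=\langle h\Theta(h)\rangle$. The corresponding values are

$$k_0=\big(\Phi'/s,\ \Phi,\ s\Phi y\big),\qquad k_2=\big((x^2-1)\Phi'/s^3,\ -x\Phi'/s^2,\ \Phi'/s\big).$$

From now on $\langle\cdot\rangle$ refers to $P-1$ patterns, and primes on $\langle\cdot\rangle,\bar{\bf w},R,{\bf C}$ refer to all $P$. The last pattern has density $2I_1$ with respect to the gaussian law, so its true average is ${\rm E}'(\cdot)={\rm E}(2I_1\,\cdot)$.

The barycenter moves by $\boldsymbol\Delta=\langle({\bf w}-\bar{\bf w})\Theta(h)\rangle/I_1$, whose conditional mean under ${\rm E}'$ is zero. Lemma 1 gives

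$$\boldsymbol\Delta-\frac ms{\bf C}_\perp\boldsymbol\xi\prec N^{-3/4},\qquad \bar{\bf w}\cdot\boldsymbol\Delta\prec N^{-1},\qquad {\rm E}_\perp\,\bar{\bf w}\cdot\boldsymbol\Delta-\frac{\sigma^2xm}{s^2}\prec N^{-3/2}. \tag{16}$$

### B. A sum rule

Apply the divergence theorem on the version space to the field $F\,\nabla(\bar{\bf w}'\cdot{\bf w})$. The $P$ faces contribute equally on average, and $\boldsymbol\xi\cdot\bar{\bf w}'=I_2/I_1$. If $F({\bf w})$ is smooth and symmetric in the patterns, we get the exact relation

$${\rm E}'\big\langle(N-1)(\bar{\bf w}'\cdot{\bf w})F-\nabla F\cdot\nabla(\bar{\bf w}'\cdot{\bf w})\big\rangle'=2P\,{\rm E}\Big(\frac{I_2}{I_1}\langle F\,\delta(h)\rangle\Big). \tag{17}$$

Exceptional events do not affect the right side for bounded $F$. Indeed $I_2/I_1\le|\boldsymbol\xi|$ and ${\rm E}\,|\boldsymbol\xi|\delta(\boldsymbol\xi\cdot{\bf w})\le\sqrt N$, which disposes of small volumes. Otherwise ${\rm E}_\perp I_0^2$ is bounded by (14), and the Schwarz inequality applies.

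For $F=1$ the right side involves $J=I_0I_2/I_1$. Under relative increments $l_0,l_1,l_2$ of its arguments, the second order term of $J$ is $J(l_0-l_1)(l_2-l_1)$. We need this term for two kinds of increments:

$$\begin{aligned}
\tfrac12k_2X:&\qquad l_0-l_1=\frac{(xy-1)X}{2s^2},&& l_2-l_1=\frac{m(xy+1)X}{2s^2y};\\
\partial_uk_0:&\qquad l_0-l_1=\frac{R^2-xy}{Rs^2},&& l_2-l_1=\frac{xA-R^2y}{Rs^2y}.
\end{aligned}$$

By Lemma 1, the mean linear term of $J$ comes from the increments $\frac12\sigma^2\partial_u^2k_0$. By the chain rule it equals $\frac12\sigma^2\partial_u^2(\Phi'y)$, minus $\sigma^2$ times the second order term for $\partial_uk_0$. Since ${\rm E}_\perp X^2=2\,{\rm tr}\,{\bf C}_\perp^2$, we have, up to $\prec N^{-5/4}$,

$$\begin{aligned}{\rm E}_\perp J={}&\Big(1+\frac{\sigma^2}2\partial_u^2\Big)(\Phi'y)-\frac{\sigma^2\Phi'\,(R^2-xy)(xA-R^2y)}{R^2s^4}\\&+\frac{{\rm tr}\,{\bf C}_\perp^2}{2s^4}\,\Phi'm\,(x^2y^2-1).\end{aligned} \tag{18}$$

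All averages over $t$ follow from two rules. The average of $2\Phi'mf$ is $e\,[f]$, evaluated at $q=R^2$. The average of $\Phi'$ times an odd polynomial in $x$ is zero. In particular $2\Phi'y$ averages to $e(R^2)$.

We can now locate $R$. By (16), removing any one pattern changes $R^2$ by $\prec1/N$. Given the teacher, the patterns are independent, and the law of $R$ does not depend on the teacher. Burkholder's martingale inequality therefore gives $R^2-{\rm E}R^2\prec N^{-1/2}$.

Equations (17) and (18) give ${\rm E}\big(R^2-\alpha e(R^2)\big)\prec1/N$. The function $q-\alpha e(q)$ has slope at least one. Hence

$${\rm E}R^2-q\prec N^{-1},\qquad R^2-q\prec N^{-1/2}. \tag{19}$$

In terms of order $1/N$ we may thus replace $R^2$ by $q$ and $s$ by $S$.

### C. Three variances

Put

$$\Sigma_0={\rm E}(R-\sqrt q)^2,\qquad \Sigma_1={\rm E}\,\sigma^2,\qquad \Sigma_2={\rm E}\,{\rm tr}\,{\bf C}^2={\rm E}\,{\rm tr}\,{\bf C}_\perp^2+O(N^{-2}).$$

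Each changes by $\prec N^{-3/2}$ when a pattern is added. For $\Sigma_0$ this follows from (16) and (19). For $\Sigma_1$ we also use that ${\bf C}'+\boldsymbol\Delta\boldsymbol\Delta^T$ has conditional mean $\bf C$.

For $\Sigma_2$, write the change as ${\rm tr}\,({\bf C}'-{\bf C})({\bf C}'+{\bf C})$. The function $({\bf w}-\bar{\bf w})\cdot({\bf C}'+{\bf C})({\bf w}-\bar{\bf w})$ is $O(1/N)$-Lipschitz. By (13) and Jensen's inequality, conditioning on $h>0$ moves its mean by $O(N^{-3/2}\sqrt{\ln(2/I_1)})$. Recentering at $\bar{\bf w}'$ costs $\prec N^{-2}$.

By (16),

$${\rm E}'(R'^2-R^2)={\rm E}'|\boldsymbol\Delta|^2\simeq e\,\Sigma_2/S^2. \tag{20}$$

Sum this relation over $\lfloor N^{1/4}\rfloor$ consecutive values of $P$, and compare with (19). Since $dq/d\alpha=2eS^2/\beta$, we obtain

$$\Sigma_2\simeq\frac{2S^4}{\beta N}. \tag{21}$$

Next take $F=({\bf w}-\bar{\bf w}')\cdot\bar{\bf w}'$ in (17), and write $\bar{\bf w}'=\bar{\bf w}+\boldsymbol\Delta$ on the right. Lemma 1 and (7) give

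$$q\Sigma_1-\frac{qS^2}N\simeq\frac{2\alpha}{S^2}\,{\rm E}\,\Phi'y\big(\Sigma_1(q-xy)-\Sigma_2\,my\big)\simeq q(1-b)\Sigma_1-\frac{qY\Sigma_2}{S^2}.$$

With (8) and (21), this yields

$$\Sigma_1\simeq\frac{2S^4z}{\beta bN}. \tag{22}$$

Finally take $F=R'^2-q=(R^2-q)+2\bar{\bf w}\cdot\boldsymbol\Delta+|\boldsymbol\Delta|^2$. Using (16), (18) and (20),

$${\rm E}\,(R^2-q)\big(R^2-\alpha e(R^2)\big)+\frac{qe\Sigma_2}{S^2}\simeq\frac q{S^2}\big(2(b-1)\Sigma_1+\kappa\Sigma_2\big).$$

The slope of $q-\alpha e(q)$ at its zero is $\beta/(2S^2)$, so the first term is $\simeq2q\beta\Sigma_0/S^2$. As $\beta+b-1=(2-q)b$, it follows that

$$\Sigma_0\simeq\frac{S^4}{\beta^2N}\Big(\Gamma-\frac{2\beta z}b\Big),\qquad \Sigma_0+\Sigma_1\simeq\frac{S^4\Gamma}{\beta^2N}. \tag{23}$$

The second relation is ${\rm E}\,\Xi^2\simeq\Gamma/(qN)$.

### D. The mean error

Up to an odd polynomial in $x$, the product $(q-xy)(xA-qy)$ equals $m(x^2y^2-q^2-S^2x^2)$. Hence (17) with $F=1$, together with (18) and (7), gives

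$${\rm E}'R'^2-\frac qN\simeq\alpha\,{\rm E}\langle e(u^2)\rangle-\Sigma_1+\frac{(W-qS^2b)\Sigma_1}{S^4}-\frac{qW\Sigma_2}{2S^4}.$$

Here ${\rm E}'R'^2+\Sigma_1\simeq{\rm E}\cos^2\theta$, where $\theta$ is the angle of the barycenter for $P$ patterns. Also, ${\rm E}\,e(\cos^2\theta)-{\rm E}\langle e(u^2)\rangle$ is $\simeq de/dq$ times (20). Near $\theta_0$,

$$\cos^2\theta-\alpha e(\cos^2\theta)=-q\,\Xi+\frac{2qS^2}{\beta}\,\Xi^2+O(|\Xi|^3).$$

Inserting (11) and (21)–(23), we find

$$-N\,{\rm E}\,\Xi=1+\frac1\beta\Big(2e(1-Y)-W+\frac{2zW}{qb}-2S^2z-\frac{2S^2\Gamma}q\Big)+O(N^{-1/5}). \tag{24}$$

Section V checks that (12) and (24) give the expression (5).

It remains to compare the barycenter with the majority vote. On a new pattern they answer ${\rm sign}\,t$ and ${\rm sign}(2I_1-1)$, and a disagreement costs $|2I_1-1|$. By Lemma 1,

$$I_1-\Phi(x)\prec|t|N^{-1/2}+N^{-3/4}.$$

A disagreement therefore requires $t\prec N^{-3/4}$, and then $2I_1-1\prec N^{-3/4}$. The two mean errors differ by $\prec N^{-3/2}$, which proves Theorem 1.

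## IV. The minimum of the optimal cost function

In this section we prove Theorem 2. Keeping $P$ and $V$ fixed, we average over the dimension, which turns the minimization into Gordon's auxiliary problem [5]. We expand that problem and then undo the average.

The first step is a Kac–Rice calculation, a method applied to empirical risks at exponential order in [17]. It exploits the behaviour of determinants under Poisson sampling used in [18]. The last step is a form of analytic depoissonization [19].

### A. Averaging over the dimension

Let $U$ be defined on $[0,\infty)$ by $U'(Tm(x))=-Ty(x)$. It is strictly convex, and $U'$ increases from $-\infty$ to $0$. Write $u_\mu={\bf v}\cdot\boldsymbol\xi^\mu>0$, and consider

$$\mathcal L({\bf f})=\sum_\mu U(f_\mu)+\sqrt{({\bf u}\cdot{\bf f})^2+\mathcal N({\bf f})^2}. \tag{25}$$

We make two choices of $\mathcal N$.

- In dimension $n+2$, $\mathcal N=|{\bf X}^T{\bf f}|$, where the $P\times(n+1)$ gaussian matrix $\bf X$ holds the components of the patterns orthogonal to $\bf v$. We denote the average by ${\rm E}_n$.
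- In the auxiliary problem, $\mathcal N=\max(0,\,{\bf s}\cdot{\bf f}+\rho|{\bf f}|)$, with $\bf s$ standard gaussian in $\mathbb R^P$ and $\rho>0$. We denote the average by ${\rm E}_\rho$.

In both cases $\mathcal L-\boldsymbol\tau\cdot{\bf f}$ is strictly convex and coercive when all $\tau_\mu<u_\mu$. Its minimum ${\bf f}(\boldsymbol\tau)$ has positive components and is continuous in $\boldsymbol\tau$. We define $\theta$ by $\tan\theta=\mathcal N/({\bf u}\cdot{\bf f})$ at ${\bf f}={\bf f}(0)$.

In the first case this is the student's angle. Indeed, stationarity means $f_\mu=-V'({\bf w}\cdot\boldsymbol\xi^\mu)$ for the unit vector $\bf w$ along $\sum_\mu f_\mu\boldsymbol\xi^\mu$. By convexity of $V$, this $\bf w$ is the unique minimum of the cost on the sphere.

Put $\pi_n(\rho)=e^{-\rho^2/2}(\rho/\sqrt2)^n/\big(2\,(n/2)!\big)$.

**Lemma 2.** *Let $H$ be continuous on $[0,\pi/2]$ with $H(0)=0$, and let $\Lambda=\rho\,\mathcal N/|{\bf f}|$. For real $\omega$,*

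$$\sum_{n\ge0}\pi_n{\rm E}_nH(\theta)={\rm E}_\rho H(\theta),\qquad \Big|\sum_{n\ge0}\pi_ne^{i\omega n}{\rm E}_nH(\theta)\Big|\le{\rm E}_\rho\,|H(\theta)|\,e^{-\Lambda(1-\cos\omega)}.$$

*Proof.* Fix $\bf u$, and average the tilt $\boldsymbol\tau$ with a density $g$ supported near $0$. On $\{\mathcal N>0\}$ the map $\nabla\mathcal L$ is smooth and injective. So the average of $H$ equals

$$\int_{\mathcal N>0} g(\nabla\mathcal L)\,H\,\det\nabla^2\mathcal L\;d{\bf f}.$$

We compare the mean integrands at fixed $\bf f$. Let $\Pi$ be the projector orthogonal to $\bf f$, and let $r=\mathcal N/|{\bf f}|$. In both problems $\nabla\mathcal N=r{\bf f}/|{\bf f}|+{\bf z}_0$, where ${\bf z}_0$ is gaussian with covariance $\Pi$ and independent of $r$.

Moreover $\nabla^2\mathcal L={\bf M}+c\,\mathcal N\nabla^2\mathcal N$. Here ${\bf M}>0$ and $c\ge0$ are the same functions of $(r,{\bf z}_0)$ in both problems.

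In the auxiliary problem, $r$ has density $\Phi'(r-\rho)$ on $r>0$, and $\mathcal N\nabla^2\mathcal N=\Lambda\Pi$ with $\Lambda=\rho r$.

In dimension $n+2$, $r$ has the chi law with $n+1$ degrees of freedom. There $\mathcal N\nabla^2\mathcal N=\sum_{i=1}^n{\bf z}_i{\bf z}_i^T$, where the ${\bf z}_i$ are independent copies of ${\bf z}_0$. By the duplication formula, $\pi_n$ times the chi density equals $\Phi'(r-\rho)\,e^{-\Lambda}\Lambda^n/n!$.

A determinant is affine in each rank one term. So the coefficient of $c^j$ in ${\rm E}\det({\bf M}+c\sum_i{\bf z}_i{\bf z}_i^T)$ is $n(n-1)\cdots(n-j+1)$ times that in $\det({\bf M}+c\Pi)$. Therefore

$$\sum_ne^{-\Lambda}\frac{(\Lambda e^{i\omega})^n}{n!}\,{\rm E}\det\Big({\bf M}+c\sum_{i=1}^n{\bf z}_i{\bf z}_i^T\Big)=e^{\Lambda(e^{i\omega}-1)}\det({\bf M}+c\Lambda e^{i\omega}\Pi).$$

At $\omega=0$ this is the auxiliary determinant. The modulus of the last determinant is largest at $\omega=0$. Letting $g$ tend to a point mass gives both claims. ∎

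### B. The auxiliary problem

For an angle $\theta$, put

$$t_\mu=u_\mu\cos\theta+s_\mu\sin\theta,\qquad \zeta_\mu=u_\mu\sin\theta-s_\mu\cos\theta .$$

For $c>0$, let $G(t,c)$ solve $G=-cV'(t+G)$. Explicitly, $G=cTm(x)$ where $t=T\big(x+(1-c)m(x)\big)$. So, near $c=1$, $G$ is smooth and all its derivatives grow at most polynomially in $t$. Define

$$Q_1=\frac{2G\zeta\tan\theta-G^2}{\sin^2\theta},\qquad Q_2=\frac{G(\zeta\tan\theta-G)}{\sin^2\theta},$$

and denote averages over $\mu$ by a bar. Suppose that $(\theta,c)$ solves

$$\overline{Q_1}=a':=\rho^2/P,\qquad \overline{Q_2}=0. \tag{26}$$

Then $|{\bf G}|=\rho\sin\theta$ and ${\bf G}\cdot\boldsymbol\zeta=\rho^2\sin\theta\cos\theta$. Setting $\Lambda=\sum_\mu G_\mu(t_\mu+G_\mu)>0$, we get ${\bf u}\cdot{\bf G}=\Lambda\cos\theta$ and ${\bf s}\cdot{\bf G}+\rho|{\bf G}|=\Lambda\sin\theta$. It follows that $\nabla\mathcal L$ vanishes at ${\bf f}={\bf G}/c$. Thus $\theta$ and $\Lambda$ are those of Lemma 2.

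Given $t$, the variable $\zeta$ is a standard gaussian conditioned to exceed $-x$, where $x=t/\tan\theta$. It has mean $m(x)$ and variance $A(x)$. With $G_\theta=m(x)\tan\theta$, we therefore have

$${\rm E}Q_1=a(\cos^2\theta)-\frac{{\rm E}(G-G_\theta)^2}{\sin^2\theta},\qquad {\rm E}Q_2=\frac{{\rm E}\,G(G_\theta-G)}{\sin^2\theta}. \tag{27}$$

Use the coordinates $\ell=\ln(\tan\theta/T)$ and $c_1=c-1$. To first order, $G-G_\theta=Tm\,(c_1A-\ell B)$. At the origin, ${\rm E}\,m^2f=e[f]$. So the origin solves the averaged equations for $a'=a=1/\alpha$. The jacobian there is triangular, with nonzero diagonal entries $a\beta$ and $-az$.

Fix an integer $j$, and let $|a'-a|\le P^{-1/4}$. Except with probability smaller than any power of $1/P$, two bounds hold. The sample means of the $Q_i$ and their derivatives up to order $4j$ at the origin are within $P^{-1/4}$ of their expectations. The sample means of the next derivatives are bounded near the origin.

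The implicit function theorem then gives a solution of (26). Up to $O(P^{-j})$, it is a polynomial in these deviations and in $a'-a$. Joint moments of centered sample means are polynomials in $1/P$. Hence, for smooth $H$,

$${\rm E}_\rho H(\theta)=\mathcal P(a'-a,\,1/P)+O(P^{-j}), \tag{28}$$

where $\mathcal P$ is a polynomial whose coefficients are continuous in $\alpha$. With the same exceptions, $\Lambda\ge c_0P$ for some $c_0>0$ independent of $j$.

### C. Return to a fixed dimension

Regard $\mathcal P$ as a polynomial in $\rho^2$. Define $\tilde{\mathcal P}(n)$ by substituting $n(n-2)\cdots(n-2i+2)$ for $\rho^{2i}$.

**Lemma 3.** *Let $H$ be smooth with $H(0)=0$. Then ${\rm E}_{N-2}H(\theta)-\tilde{\mathcal P}(N-2)$ is smaller than any prescribed power of $1/P$, provided $j$ is large enough.*

*Proof.* We have $n\pi_n=\rho^2\pi_{n-2}$ and $\sum_n\pi_n=\Phi(\rho)$. So $\sum_n\pi_n\tilde{\mathcal P}(n)$ equals $\mathcal P$ up to exponentially small terms. Put $d_n={\rm E}_nH-\tilde{\mathcal P}(n)$. Lemma 2 and (28) give $\sum_n\pi_n(\rho)d_n=O(P^{-j})$ when $|a'-a|\le P^{-1/4}$. In the same range $\sum_n\pi_n(\rho)|d_n|=O(1)$.

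Consider the entire function

$$\mathcal H(\lambda)=\sum_n\pi_n(\sqrt N)\,d_n\,e^{\lambda(n-N)/\sqrt N},$$

and let $\lambda_0=\sqrt{K\ln N}$. For real $|\lambda|\le2\lambda_0$, the weight of $d_n$ is $\pi_n(\sqrt Ne^{\lambda/\sqrt N})$ times a factor independent of $n$ and at most $e^{2\lambda^2}$. Thus $\mathcal H=O(N^{8K})$ on the disc $|\lambda|\le2\lambda_0$, and $\mathcal H=O(N^{8K-j})$ on its real diameter.

Seen from a point $i\lambda$ with $|\lambda|\le\lambda_0$, that diameter has harmonic measure above $1/3$ in the half disc. Since $\ln|\mathcal H|$ is subharmonic, $\mathcal H(i\lambda)=O(N^{8K-j/3})$ at these points.

For $\lambda_0\le|\lambda|\le\pi\sqrt N$ we have $\mathcal H(i\lambda)=O(N^{-c'K})$, with $c'>0$ independent of $j$ and $K$. For the part ${\rm E}_nH$, this follows from the inequality of Lemma 2 and $\Lambda\ge c_0P$. For the part $\tilde{\mathcal P}$, it follows from the recursion for $\pi_n$ and from

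$$\sum_n\pi_ne^{i\omega n}=\int_0^\infty\Phi'(r-\rho)\,e^{\rho r(e^{i\omega}-1)}dr.$$

Fourier inversion bounds $\pi_{N-2}|d_{N-2}|$ by the supremum of $|\mathcal H(i\lambda)|$. By Stirling's formula, $\pi_{N-2}(\sqrt N)$ is of order $N^{-1/2}$. Choose first $K$ large and then $j$ large. ∎

The substitution sends $e^{\lambda\rho^2}$ to $(1+2\lambda)^{n/2}$. At $n=N-2$, it therefore sends $(\rho^2-N)^i$ to a polynomial in $N$ of degree at most $i/2$. This proves the expansions to all orders.

At order $1/P$, the rule is to give $a'-a$ the mean $-2/P$ and the *negative* mean square $-2a/P$, and to drop its higher powers. The imaginary noise proposed in [11] is a counterpart of this rule.

### D. The first coefficient

At the origin, $Q_2=m(\zeta-m)/q$ and $Q_1=m^2/q+2Q_2$. With (7), this gives

$${\rm E}\,fQ_2^2=\frac{a[fA]}q,\qquad {\rm Var}\,Q_1=\frac{a\Gamma}q+2a .$$

To first order, (26) and (27) read $a\beta\ell=a'-\overline{Q_1}$ and $azc_1=ab\ell+\overline{Q_2}$. Applying the rule above, at leading order

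$$P\,{\rm E}\,\ell^2=\frac{\Gamma}{aq\beta^2},\qquad P\,{\rm E}\big(\ell\,\overline{fQ_2}\big)=-\frac{2[fA]}{q\beta}.$$

Since $\Xi=\beta\ell+O(\ell^2)$, we get $N\,{\rm E}\,\Xi^2=\Gamma/q+O(1/N)$.

As $\partial_cQ_1=2AQ_2$, the first equation of (26) reads, to second order,

$$a\,\Xi=(a'-\overline{Q_1})+a[(c_1A-\ell B)^2]-2c_1\overline{AQ_2}-\ell\,\big(\overline{\partial_\ell Q_1}-{\rm E}\,\partial_\ell Q_1\big).$$

Here $c_1A-\ell B=\ell D+\overline{Q_2}A/(az)$. After multiplication by $P$, the first three terms have the means

$$-2,\qquad \frac{\Gamma[D^2]}{q\beta^2}-\frac{4[AD]}{q\beta}+\frac{[A^2]}{qz},\qquad \frac{4b[A^2]}{qz\beta}-\frac{2[A^2]}{qz}.$$

The fourth has the mean ${\rm Cov}(Q_1,\partial_\ell Q_1)/(a\beta)$. If the potential is retuned as $\theta$ varies, so that $G=G_\theta$, the derivative of $Q_1$ becomes $\partial_\ell Q_1+2BQ_2$. The fourth mean is therefore $\frac12\frac d{da}{\rm Var}\,Q_1-4[AB]/(q\beta)$. Adding the four terms,

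$$N\,{\rm E}\,\Xi=-1+\frac12\frac d{da}\frac{a\Gamma}q+\frac{\Gamma[D^2]}{q\beta^2}-\frac{[A^2]}{qz}+O(1/N). \tag{29}$$

When (29) is inserted in (12), the two derivative terms combine into

$$\frac1{2\epsilon_a}\frac d{da}\frac{a\epsilon_a\Gamma}q=\frac12\frac d{d\theta_0}\frac{\Gamma\tan\theta_0}\beta=\frac\Gamma{2q\beta}-S^2\frac d{dq}\frac\Gamma\beta .$$

This gives (4) and proves Theorem 2.

## V. Sign of the corrections

### A. The gap between the two students

By (12), the difference of the two shifts is the sum of the main terms of (24) and (29). We have

$$\frac12\frac d{da}\frac{a\Gamma}q=\frac\Gamma{2q}+\frac{S^2}\beta\Big(\frac\Gamma q-\frac{d\Gamma}{dq}\Big).$$

Using (8) and (11), $\beta$ times the difference equals

$$\frac{\Gamma[D^2]}{q\beta}-\frac{\beta[A^2]}{qz}+\frac{2zW}{qb}-W+1-Y+(3-2q)(z-Y+3\chi).$$

In the third term, substitute $W=2b-[B^2]=2b+b^2[A^2]/z^2-2b[AB]/z-[D^2]$. Since $2b-\beta=2qz$, the expression becomes

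$$\Big(\frac\Gamma\beta-\frac{2z}b\Big)\frac{[D^2]}q+2[A^2]-\frac{4[Axy]}q-W+1-Y+(3-2q)(z-Y+3\chi).$$

By (8) and (9), the terms after the first add up to $[p^2]$. This is (5).

The factor $\Gamma-2\beta z/b$ is nonnegative by (23), because $\Sigma_0\ge0$. Also $[p^2]>0$. Hence $\nu_B>\nu$.

All the averages (2) are analytic in $q\in(0,1)$, since $q$ enters through the gaussian density. As $d\alpha/dq>0$, the functions (6) are analytic in $\alpha$. It remains to prove that $\nu>0$.

### B. Bounds on the averages

We first show that $p$ is nondecreasing. We have $p''=2A^2+3(1-A)p-mp'$, which is positive wherever $p'\le0$. If $p'$ were negative at some point, it would be negative everywhere to the left of it. That is impossible, since $0<p\le y^2\to0$ as $x\to-\infty$.

The function $A$ also increases. So ${\rm Cov}(A,p)\ge0$ under the average (2), that is,

$${\rm Cov}(A,y^2)\ge{\rm Var}\,A,\qquad \chi\le\kappa(Y-z)=\frac{\kappa(2\kappa-1)}{1+q}. \tag{30}$$

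On the other side, $[A^2]\ge z^2$ and (9) give $(1+2q)\chi\ge\kappa(2\kappa-1)$. Inserting both bounds on $\chi$ in (11),

$$\frac{\kappa\big((5+5q+2q^2)\kappa-3-4q-2q^2\big)}{(1+q)(1+2q)}\le(1-q)\frac{d\kappa}{dq}\le\frac{\kappa\big((5+q)\kappa-3-q\big)}{1+q}. \tag{31}$$

The function $\kappa$ is smooth on $0\le q\le1$, with $\kappa(0)=2/\pi$. At a minimum with $q>0$ the middle term of (31) vanishes. Hence $\kappa\ge3/5$.

At a positive maximum of $\kappa-(11+q)/16$, the middle term would equal $(1-q)/16$. The left term would then strictly exceed

$$\frac{(1-q)(11+q)(7+3q-2q^2)}{256(1+q)(1+2q)}\ge\frac{1-q}{16},$$

a contradiction. So $\kappa\le(11+q)/16$, and

$$\frac14\le z\le\frac25,\qquad (1-q)\frac{d\kappa}{dq}\le\frac{(11+q)(7+q^2)}{256(1+q)}. \tag{32}$$

Since $m$ is convex and $e$ decreases, $2S/\pi\le e\le2/\pi$. We claim that $\kappa-e\le3q/4$.

- For $q\ge1/6$, $\kappa-3q/4\le11S^2/16\le2S/\pi$.
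- For $q\le1/6$, (32) gives $\kappa\le2/\pi+q/3$, while $e\ge2/\pi-q/3$.

As $\Gamma=(4-2q)z+\kappa-e$ and $1-e\ge0.9z$, it follows that

$$(3.9-2q)z\le\Gamma\le8/5. \tag{33}$$

### C. Positivity of $\nu$

Write $\beta=2L/(1+q)$, where $L=1+q(1-q)z\ge1$. Split (4) as $\nu=1+\nu_1+\nu_2+\nu_3$, with

$$\nu_1=\frac zq-\frac\Gamma{2q\beta},\qquad \nu_2=\frac{{\rm Var}\,A}{qz}-\frac{\Gamma[D^2]}{q\beta^2},\qquad \nu_3=S^2\frac d{dq}\frac\Gamma\beta .$$

For the first term,

$$\nu_1=-\frac{2(1-q)z(1-2z)+(1+q)(\kappa-e)/q}{4L}\ge-0.25-0.125q .$$

For the second, $D=\lambda A-y^2$ with $\lambda=Y/z\ge1$. By (10) and (30),

$$\begin{aligned}[D^2]&=\lambda^2\,{\rm Var}\,A-\Big(2\lambda+\frac{1-3q}{1+q}\Big){\rm Cov}(A,y^2)+\frac{2qzY}{1+q}\\&\le(\lambda-1)^2\,{\rm Var}\,A+\frac{2qzY}{1+q}.\end{aligned}$$

By (32) and (33), $\Gamma(\lambda-1)^2/\beta^2=\Gamma(1-2z)^2/(2Lz)^2\le1/z$. So ${\rm Var}\,A$ enters with a nonnegative coefficient, and

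$$\nu_2\ge-\tfrac12\Gamma z(1-S^2z)\ge-0.192-0.128q .$$

In the third term, $\Gamma/\beta$ varies through $e$, through $z$, and explicitly with $q$. The contribution of $e$ is nonnegative. We have $0\le\partial_z(\Gamma/\beta)\le(1+q)(3-2q)/2$, so by (32) the contribution of $z$ is at least

$$-(3-2q)(11+q)(7+q^2)/512\ge-0.452+0.25q .$$

By (32) and (33), the explicit dependence contributes

$$\frac{S^2}L\Big(\frac\Gamma2\Big(1-\frac{(1+q)(1-2q)z}L\Big)-(1+q)z\Big)\ge\frac{S^2z}L\big((1.95-q)(0.6+0.4q)-1-q\big).$$

The last factor is at least $0.17-1.22q$, so this contribution exceeds $-0.091$.

Adding these bounds gives $\nu\ge0.015-0.003q>0$. This proves Theorem 3.

## VI. Conclusion

For gaussian patterns, a noiseless teacher and fixed $\alpha$, we have obtained the optimal learning curve of the perceptron with a precision better than the effect of one example. The scaling forms proposed in [7] hold for these patterns, with explicit coefficients and a negative correction at every $\alpha$. The two regimes survive, and they are joined analytically, with no singularity at the storage capacity.

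The calculation also describes the version space. Its covariance has trace close to $S^2$, and (21) shows that ${\rm E}\,{\rm tr}\,{\bf C}^2$ is asymptotically $2/\beta$ times its value for a spherical shape. This ratio tends to 2 at large $\alpha$, which quantifies the lack of sphericity suspected in [7].

The optimal cost function finds the direction of the barycenter with an error of exact order $N^{-1/2}$. Indeed, the mean overlaps of the two students with the teacher differ by ${\rm E}\,R(1-\hat{\bf w}\cdot{\bf w}^*)$, so the expansions above give

$$N\,{\rm E}\,|{\bf w}^*-\hat{\bf w}|^2\to2S^2(\nu_B-\nu)/\beta .$$

We have not treated binary patterns, for which the coefficients may differ. The sign of the correction for other learning algorithms, and the expansion of $\epsilon_{\rm opt}$ beyond first order, also remain open.

## References

1. M. Opper and D. Haussler, Phys. Rev. Lett. **66**, 2677 (1991).
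2. T. L. H. Watkin, Europhys. Lett. **21**, 871 (1993).
3. O. Kinouchi and N. Caticha, Phys. Rev. E **54**, R54 (1996).
4. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).
5. Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak and B. Hassibi, arXiv:1408.4837.
6. B. Aubin, F. Krzakala, Y. M. Lu and L. Zdeborová, arXiv:2006.06560.
7. A. Buhot, J.-M. Torres Moreno and M. B. Gordon, *Finite size scaling of the bayesian perceptron*, arXiv:cond-mat/9703183.
8. M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003); *Central limit theorems for order parameters of the Gardner problem*, Markov Process. Related Fields **9** (2003).
9. H. Du, S. Gong, B. Huang and Z. Li, arXiv:2610.31736.
10. C. Louart, arXiv:2608.15034.
11. A. Panahi, arXiv:2603.09310.
12. J. L. Hodges and E. L. Lehmann, Ann. Math. Statist. **41**, 783 (1970).
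13. M. R. Sampford, Ann. Math. Statist. **24**, 130 (1953).
14. M. Talagrand, *Mean Field Models for Spin Glasses* (Springer, 2011).
15. M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
16. S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).
17. A. Maillard, G. Ben Arous and G. Biroli, Proc. Mach. Learn. Res. **107**, 287 (2020); K. Asgari, A. Montanari and B. Saeed, arXiv:2502.01953.
18. M. Dereziński, F. Liang and M. W. Mahoney, *Exact expressions for double descent and implicit regularization via surrogate random design*, NeurIPS (2020).
19. P. Jacquet and W. Szpankowski, Theoret. Comput. Sci. **201**, 1 (1998).
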